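\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SHAP}{\mathrm{SHAP}}
\newcommand{\prob}[1]{\textup{\texttt{SHAP}(\texttt{#1},\,\texttt{MARKOV})}}
\newcommand{\topic}[1]{\medskip\noindent$\bullet$ \textbf{#1}}

\title{On the Tractability of SHAP under Markovian Distributions:\\
A Proof by Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marzouk and de la Higuera proved that the conditional SHAP score of a weighted
automaton can be computed in polynomial time when the input follows a Markov
chain. Their proof builds and composes a series of automata and transducers. We
give a short proof whose only tool is the rule for multiplying block matrices.
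The value of a coalition is a product with one matrix for each gap between
consecutive members. These matrices are the blocks of a single triangular
matrix, whose powers add up the values of all coalitions of a given size. This
gives a closed formula for the score, which also covers disjoint DNFs and
decision trees.
\end{abstract}

\section{Introduction}

The SHAP score \cite{LL} measures how much a feature contributes to a
prediction. It is a weighted sum of exponentially many conditional expectations,
one for each coalition of features. For independent features, the sum can be
evaluated in polynomial time for decision trees and, more generally, for
deterministic decomposable circuits \cite{ABBM,VLSS}. Even mild dependence, such
as that of a naive Bayes distribution, can make it intractable \cite{VLSS}.

Marzouk and de la Higuera \cite{MH} found a tractable case with dependent
features: weighted automata (WAs) under Markovian distributions. Their proof
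encodes coalitions as words over an extended alphabet and develops five
operators on automata and transducers. It then constructs machines for the
distribution of coalitions, for the Markov chain, for the agreement of a word
with a coalition, and for the reciprocal of the probability of the conditioning
event. The last machine is the hard one, because WAs are not closed under
division.

We know of no other proof of this theorem. Later algorithms for WAs and tensor
trains \cite{MBKH,MBK} allow hidden Markov distributions, but they compute the
interventional or baseline score, which involves no conditioning. For those
distributions the conditional score is \#P-hard \cite{MBKH}. Tensor methods for
general games \cite{BR,HLR} start from a compact representation of the coalition
values, and here finding such a representation is the main task.

Our starting point is an observation from \cite[Appendix C]{MH}: the probability
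of the conditioning event factors over the gaps between consecutive members of
the coalition. We note that the matrix-valued numerator of the conditional
expectation factors over the \emph{same} gaps. The division can therefore be done
one gap at a time, where it divides a matrix by a number, and none of the
machines or operators above has to be constructed. The other ingredients are
standard. The factorization expresses the independence of the pieces of a Markov
chain between fixed positions. We compute the factors as in the forward
algorithm \cite{Rab}, group coalitions by size as in \cite{ABBM,MH,VLSS}, and sum
over paths by the transfer-matrix method \cite[Section 4.7]{Sta}.

The article contains the following results.
\begin{enumerate}
\item A closed formula for the SHAP score of a WA under a Markovian
distribution, which proves the main theorem of \cite{MH}
(Section~\ref{sec:wa}).
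\item The results of \cite{MH} on disjoint DNFs and decision trees, obtained
from the scalar case of the same formula (Section~\ref{sec:dnf}).
\end{enumerate}

\section{Background}

Let $\Sigma$ be a finite alphabet and $[n]=\{1,\dots,n\}$. For $x\in\Sigma^n$
and $S\subseteq[n]$, we write $x_S$ for the restriction of $x$ to the positions
in $S$. FP is the class of functions computable in polynomial time.

\topic{Block matrices.}
We write $Q[a,b]$ for the block of $Q$ in block row $a$ and block column $b$. An
ordinary matrix has $1\times1$ blocks. For $s<t$ and block matrices of
compatible shapes, the definition of the matrix product gives
\begin{equation}\label{eq:rule}
(Q_s\cdots Q_{t-1})[x_s,x_t]
=\sum_{x_{s+1},\dots,x_{t-1}} Q_s[x_s,x_{s+1}]\cdots Q_{t-1}[x_{t-1},x_t].
\end{equation}
Products written with $\prod$ are taken from left to right in increasing order
of the index.

\topic{Markovian distributions.}
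A distribution $P\in\texttt{MARKOV}$ is given by a probability vector
$P_{\mathrm{init}}$ on $\Sigma$ and a procedure that, on input $j\ge1$, returns
a stochastic $\Sigma\times\Sigma$ matrix $P_j$ in time polynomial in $j$ and
$|\Sigma|$. The first $n$ symbols $X=X_1\cdots X_n$ have the law
\[
P(x)=P_{\mathrm{init}}(x_1)\prod_{j=1}^{n-1}P_j[x_j,x_{j+1}],
\qquad x\in\Sigma^n .
\]

\subsection{Weighted automata}

A WA $A$ of size $d$ consists of two vectors $\alpha,\beta$ of dimension $d$ and
a $d\times d$ matrix $A_\sigma$ for each $\sigma\in\Sigma$. On $x\in\Sigma^n$ it
computes
\[
f_A(x)=\alpha^TA_x\beta,\qquad\text{where } A_x=A_{x_1}\cdots A_{x_n}.
\]

\subsection{The SHAP score}

Let $f:\Sigma^n\to\mathbb R$, and let $w\in\Sigma^n$ be the word to be
explained. The value of a coalition $S\subseteq[n]$ is
$v(S)=\mathbb E[f(X)\mid X_S=w_S]$. The score of position $i\in[n]$ is
\begin{equation}\label{eq:shap}
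\SHAP(f,w,i,P)=\sum_{S\subseteq[n]\setminus\{i\}}
c_{|S|}\,\bigl(v(S\cup\{i\})-v(S)\bigr),
\qquad c_k=\frac{k!\,(n-1-k)!}{n!}.
\end{equation}
Our proof works for any rational coefficients $c_k$ computable in polynomial
time.\footnote{Equation (3) of \cite{MH} indexes the coefficients differently.
Read literally, it is \eqref{eq:shap} with $c_k=(k+1)!\,(n-2-k)!/n!$ for
$k\le n-2$ and $c_{n-1}=0$, so that version is covered too.}
We assume only that $P(w)>0$, which is exactly the condition for every $v(S)$ to
be defined. It holds in \cite{MH}, where all initial and transition
probabilities are positive.

\topic{Problem:} \prob{WA}\\
\textbf{Instance:} a WA $A$ over $\Sigma$, a word $w\in\Sigma^n$, a position
$i\in[n]$, and $P\in\texttt{MARKOV}$ with $P(w)>0$.\\
\textbf{Output:} $\SHAP(f_A,w,i,P)$.

\medskip
The alphabet is part of the input, and numbers are rationals written in binary.
All identities and counts of arithmetic operations below hold for real numbers
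as well.

\section{\prob{WA} belongs to FP}\label{sec:wa}

\begin{theorem}[{\cite[Theorem 3.1]{MH}}]\label{thm:main}
\prob{WA} can be solved exactly in polynomial time.
\end{theorem}

The proof has two steps. The first writes the value of a coalition as a product
of blocks of one matrix $B$. The second sums these products by taking powers
of $B$.

\subsection{Step 1: The value of a coalition as a product over its gaps}

To treat the two ends of a word like any other fixed position, take a new symbol
$\bot$, let $A_\bot$ be the identity matrix, and put $x_0=x_{n+1}=\bot$ for
every $x\in\Sigma^n$, including $w$. Let $P_0$ be the single row
$P_0[\bot,\sigma]=P_{\mathrm{init}}(\sigma)$. Replace $P_n$, which does not
affect the law of $X$, by the single column $P_n[\sigma,\bot]=1$. For
$0\le j\le n$, define the block matrix $M_j$ by
$M_j[\sigma,\tau]=P_j[\sigma,\tau]\,A_\tau$. Then
\begin{equation}\label{eq:chain}
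P(x)A_x=\prod_{j=0}^{n}M_j[x_j,x_{j+1}]
\qquad\text{and}\qquad
P(x)=\prod_{j=0}^{n}P_j[x_j,x_{j+1}].
\end{equation}

Let $B$ be the matrix with $d\times d$ blocks, indexed by
$s,t\in\{0,\dots,n+1\}$, given by
\begin{equation}\label{eq:B}
B[s,t]=\frac{(M_s\cdots M_{t-1})[w_s,w_t]}{(P_s\cdots P_{t-1})[w_s,w_t]}
\quad\text{if } s<t,
\qquad B[s,t]=0\quad\text{if } s\ge t.
\end{equation}
The denominator is a number. By \eqref{eq:rule} it is at least
$\prod_{j=s}^{t-1}P_j[w_j,w_{j+1}]$, which is positive because $P(w)>0$. One may
think of $B[s,t]$ as the mean of $A_{X_{s+1}}\cdots A_{X_t}$ given $X_s=w_s$ and
$X_t=w_t$.

\begin{lemma}\label{lem:gaps}
Let $k\ge0$, let $0=s_0<s_1<\dots<s_{k+1}=n+1$, and let
$S=\{s_1,\dots,s_k\}$. Then
\[
v(S)=\alpha^T\,B[s_0,s_1]\,B[s_1,s_2]\cdots B[s_k,s_{k+1}]\,\beta .
\]
\end{lemma}

\begin{proof}
Sum each identity in \eqref{eq:chain} over the words $x$ with $x_S=w_S$. The
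symbols at $s_0,\dots,s_{k+1}$ are fixed. Those strictly between $s_r$ and
$s_{r+1}$ range freely over $\Sigma$, and they occur only in the consecutive
factors $j=s_r,\dots,s_{r+1}-1$. By distributivity, each of the two sums is
therefore an ordered product of $k+1$ sums, one for each gap. Evaluating these
by \eqref{eq:rule} gives
\[
\mathbb E[A_X\mid X_S=w_S]
=\frac{\sum_{x:\,x_S=w_S}P(x)A_x}{\sum_{x:\,x_S=w_S}P(x)}
=\frac{\prod_{r=0}^{k}(M_{s_r}\cdots M_{s_{r+1}-1})[w_{s_r},w_{s_{r+1}}]}
      {\prod_{r=0}^{k}(P_{s_r}\cdots P_{s_{r+1}-1})[w_{s_r},w_{s_{r+1}}]}.
\]
The right side is $\prod_{r=0}^{k}B[s_r,s_{r+1}]$. Multiply by $\alpha^T$ on the
left and by $\beta$ on the right.
\end{proof}

\noindent\textbf{Example.} For $n=5$ we have
$v(\{2,4\})=\alpha^TB[0,2]\,B[2,4]\,B[4,6]\,\beta$ and
$v(\emptyset)=\alpha^TB[0,6]\,\beta$.

\subsection{Step 2: Summing over coalitions by matrix powers}

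Let $C$ be the matrix $B$ with block column $i$ replaced by zero.

\begin{lemma}\label{lem:formula}
We have
\begin{equation}\label{eq:formula}
\boxed{\;
\SHAP(f_A,w,i,P)=\sum_{k=0}^{n-1}c_k\;
\alpha^T\bigl(B^{k+2}-C^{k+2}-C^{k+1}\bigr)[0,n+1]\;\beta .
\;}
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le k\le n$. By \eqref{eq:rule}, $B^{k+1}[0,n+1]$ is the sum of
$B[s_0,s_1]\cdots B[s_k,s_{k+1}]$ over all sequences with $s_0=0$ and
$s_{k+1}=n+1$. Since $B[s,t]=0$ for $s\ge t$, only strictly increasing sequences
contribute, and these correspond to the $k$-element subsets of $[n]$. Replacing
$B$ by $C$ removes the sequences that contain $i$ and leaves the other terms
unchanged. So Lemma~\ref{lem:gaps} gives
\[
\alpha^TB^{k+1}[0,n+1]\,\beta=\sum_{|S|=k}v(S),
\qquad
\alpha^TC^{k+1}[0,n+1]\,\beta=\sum_{|S|=k,\ i\notin S}v(S).
\]
Now collect the terms of \eqref{eq:shap} with $|S|=k$. The sets $S\cup\{i\}$ are
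the $(k+1)$-element sets that contain $i$, and they give $B^{k+2}-C^{k+2}$. The
sets $S$ give $C^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Obtain $P_1,\dots,P_{n-1}$, compute $B$ by \eqref{eq:B}, and evaluate
\eqref{eq:formula}. Each of the two formulas requires $O(n^2)$ products of
matrices of dimension at most $D=d\cdot\max(|\Sigma|,n+2)$. The number of
arithmetic operations is thus polynomial in $n$, $d$ and $|\Sigma|$.

The numbers also have polynomial length. Polynomially many rationals of
polynomial length can be written over a common denominator $q$, with $q$ and all
numerators at most $2^b$ in absolute value and $b$ polynomial. A product of
$m\le n+1$ matrices with such entries has denominator $q^m$ and numerators at
most $(D2^b)^m$ in absolute value. Applied to the products in \eqref{eq:B}, this
bound shows that each entry of $B$ is a quotient of two rationals of polynomial
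length. It then applies to the powers of $B$ and $C$. Finally,
\eqref{eq:formula} is a sum of $O(nd^2)$ products of four rationals of
polynomial length.
\end{proof}

\section{\prob{d-DNF} and \prob{DT} belong to FP}\label{sec:dnf}

Let $\Sigma=\{0,1\}$. A disjoint DNF (d-DNF) is a disjunction of conjunctions of
literals, no two of which can be true together. The problems \prob{d-DNF} and
\prob{DT} ask for \eqref{eq:shap} when $f$ is given by a d-DNF or by a decision
tree on the variables $x_1,\dots,x_n$, and $P$ is given by
$P_{\mathrm{init}},P_1,\dots,P_{n-1}$.

\begin{corollary}[{\cite[Section 4]{MH}}]
\prob{d-DNF} and \prob{DT} can be solved exactly in polynomial time.
\end{corollary}

\begin{proof}
The matrices $A_\sigma$ enter Section~\ref{sec:wa} only through the $M_j$ and
\eqref{eq:chain}, so they may depend on the position. That is, the same proof
applies to $f(x)=\alpha^TA^{(1)}_{x_1}\cdots A^{(n)}_{x_n}\beta$, with
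$M_j[\sigma,\tau]=P_j[\sigma,\tau]A^{(j+1)}_\tau$ and $A^{(n+1)}_\bot$ the
identity. A conjunction of literals has this form with $d=1$ and
$\alpha=\beta=1$: take $A^{(j)}_\tau=0$ if setting $x_j=\tau$ falsifies one of
the literals, and $A^{(j)}_\tau=1$ otherwise.

A d-DNF is the sum of its conjunctions. A decision tree is the sum, over its
leaves, of the label of the leaf times the conjunction of the literals on the
path to it. Since \eqref{eq:shap} is linear in $f$, it suffices to evaluate
\eqref{eq:formula} once for each conjunction or leaf.
\end{proof}

\section{Conclusion}

Formulas \eqref{eq:B} and \eqref{eq:formula} form a complete algorithm for the
conditional SHAP score of a WA under a Markovian distribution. Its correctness
comes from applying the product rule \eqref{eq:rule} first to the symbols inside
a gap and then to the members of a coalition. The Markov assumption is used only
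in Step~1, where fixing one symbol separates the factors on its left from those
on its right. In a hidden Markov model, fixing a symbol leaves the hidden state
undetermined and this separation fails, in agreement with the hardness result
of \cite{MBKH}.

\end{document}
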